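# LOG CONCAVE COUPLING FOR NEURAL NET POSTERIORS, ONE NEURON AT A TIME

Claude

*Autonomous unpublished manuscript*

**Classification AMS 2020:** 60E15, 62F15, 62M45, 65C05

**Keywords:** Neural Networks, Posterior Sampling, Log Concavity, Integration by Parts, Diagonal Dominance

**Abstract:** A short proof is given of the theorem of Barron and McDonald [1] on neural net posteriors. The weights $w$ are coupled with an auxiliary vector $\xi$ so that $p(w|\xi)$ is log-concave. The theorem asserts that $p(\xi)$ is strictly log-concave on a convex set of high probability once the number of parameters $Kd$ exceeds $72(\beta nCV)^2$. Here the Hessian of $\log 1/p(\xi)$ is shown to be diagonally dominant. An integration by parts bounds the variance of one neuron's input, and the same bound controls the covariances between neurons. The constant becomes 64, the set is enlarged, and no other condition on $K$, $d$ or $\beta n$ is needed.

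The coupling and the reduction to a conditional covariance are from [1],[2]. The covariance bound is proved in full in [3] by a Hölder argument with high prior moments. The two lemmas below replace that argument, using only calculus and second moments.

**Function Model:** The network is $f(x,w)=\sum_{k=1}^K c_k\psi(x\cdot w_k)$ with fixed $c_k=\pm V/K$, where $V>0$. Each $w_k$ lies in $S=\{u\in R^d:\|u\|_1\le1\}$. On $[-1,1]$ the activation has $|\psi|\le1$ and $|\psi'|\le1$, and $\psi'$ is 1-Lipschitz. So $|\psi''|\le1$ almost everywhere, and the squared rectified linear unit is allowed.

**Data and Posterior:** The data $x_i\in[-1,1]^d$ and $y_i\in R$, for $1\le i\le n$, are arbitrary. Write $\ell(w)=\frac12\sum_i(y_i-f(x_i,w))^2$. For $\beta>0$ and the uniform prior, the posterior $p(w)$ is proportional to $e^{-\beta\ell(w)}$ on $S^K$. Every residual has magnitude at most $C=\max_i|y_i|+V$. Set
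$$\rho=\beta CV/K,\qquad \lambda=n\rho,\qquad z_{i,k}=x_i\cdot w_k,$$
and let $z\in R^{nK}$ collect the $z_{i,k}$. The standing assumption is
$$Kd\ge64(\beta nCV)^2,\qquad\text{equivalently}\qquad \lambda\le\tfrac18\sqrt{d/K}.\tag{1}$$

**Log-Concave Coupling:** Given $w$, let $\xi$ be normal with mean $z$ and covariance $I/\rho$. Then
$$p(w|\xi)\propto p(w)\exp\{-\tfrac\rho2\|\xi-z\|^2\}.\tag{2}$$
Along a line with direction $a=(a_1,\dots,a_K)$, the function $\beta\ell$ has a Lipschitz derivative. Its second derivative is, almost everywhere,
$$\beta\sum_i\Big[(\partial_af(x_i,w))^2-(y_i-f(x_i,w))\sum_kc_k\psi''(z_{i,k})(x_i\cdot a_k)^2\Big]\ \ge\ -\rho\sum_{i,k}(x_i\cdot a_k)^2.\tag{3}$$
The term $\frac\rho2\|\xi-z\|^2$ adds exactly $\rho\sum_{i,k}(x_i\cdot a_k)^2$. Hence $p(w|\xi)$ is log-concave for every $\xi$.

Let $T_{j,k}=\rho\sum_ix_{i,j}\xi_{i,k}$, and define the convex set
$$B=\{\xi:\ |T_{j,k}|\le\tfrac34\sqrt d\ \text{ for all } j,k\}.$$
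Given $w$, each $T_{j,k}$ is normal. Its mean has magnitude at most $\lambda\le\frac18\sqrt d$, and its variance is at most $\lambda\le d/(8\sqrt{Kd})$. Leaving $B$ requires a deviation of $\frac58\sqrt d$ from the mean. A standard normal $G$ has $P(|G|>t)\le e^{-t^2/2}$, so the union bound gives
$$P(\xi\notin B\,|\,w)\le\delta,\qquad\text{where }\ \delta=Kd\,\exp\{-\tfrac32\sqrt{Kd}\}.\tag{4}$$

**Density of ξ and its Hessian:** The marginal $p(\xi)=\int p(w)p(\xi|w)\,dw$ is $e^{-\rho\|\xi\|^2/2}$ times the integral of $e^{\rho\,\xi\cdot z}$ against a finite measure not depending on $\xi$. Differentiating twice yields
$$\nabla\nabla^{\mathrm T}\log1/p(\xi)=\rho\,\{I-\rho\,Cov[z|\xi]\}.\tag{5}$$
It remains to bound this covariance for $\xi$ in $B$.

**Lemma:** *Second Moment for One Neuron.* Let $u$ have density proportional to $e^{h(u)}$ on $S$, where $h$ is continuously differentiable and $\|\nabla h\|_\infty\le L$. Then for every $x\in[-1,1]^d$,
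$$E[(x\cdot u)^2]\le\frac{2(1+L)}{d+1}.$$

**Proof of Lemma:** Put $g=x\cdot u$, so that $|g|\le1$, and put $s_j=\mathrm{sign}(u_j)$. Consider the Lipschitz vector field
$$F_j(u)=x_j|u_j|-g\,u_j,\qquad\text{for which}\qquad \mathrm{div}\,F=x\cdot s-(d+1)g\ \text{ a.e.}$$
On each facet of $S$ the normal is parallel to $s$, and there $s\cdot F=g(1-\|u\|_1)=0$. So the divergence theorem for $gFe^h$ has no boundary term, and it gives
$$(d+1)\,E[g^2]=E[F\cdot(x+g\nabla h)]+\sum_jx_j\,E[s_jg].$$
The first term is at most $1+L$, because by Cauchy–Schwarz
$$\|F\|_1^2\le\sum_j|u_j|(x_js_j-g)^2\le1-g^2\le 1.$$
For the second term write $s_jg=x_j|u_j|+s_j(g-x_ju_j)$, and condition on $|u_j|$ and the other coordinates. Then $g-x_ju_j$ is a fixed number in $[-1,1]$. The log odds between the two signs of $u_j$ are at most $2L|u_j|$, so the conditional mean of $s_j$ has magnitude at most $\tanh(L|u_j|)\le L|u_j|$. Thus $|E[s_jg]|\le(1+L)E|u_j|$, and the sum over $j$ is also at most $1+L$. ∎

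**Lemma:** *Covariance of All Neurons.* Assume (1). Let $q(w)$ be proportional to $p(w)\exp\{\sum_kh_k(w_k)\}$, where each $h_k$ is continuously differentiable with $\|\nabla h_k\|_\infty\le\frac74\sqrt d$ on $S$. Then $\rho\,Cov_q[z]\le\frac12I$.

**Proof of Lemma:** Fix a neuron $k$. The other neurons affect it only through the partial residuals $r_i=y_i-\sum_{l\ne k}c_l\psi(z_{i,l})$, which lie in the box $|r_i|\le C-V/K$. Given the other neurons, $w_k$ has density
$$q_r(u)\propto\exp\Big\{h_k(u)-\tfrac\beta2\sum_i\big(r_i-c_k\psi(x_i\cdot u)\big)^2\Big\},\qquad u\in S.$$
For every $r$ in the box, the partial derivatives in $u$ of this exponent are bounded by $\frac74\sqrt d+\lambda\le\frac{15}8\sqrt d$. The first lemma gives
$$E_{q_r}[z_{i,k}^2]\le\frac{2+\frac{15}4\sqrt d}{d+1}\le v,\qquad\text{where }\ v=\frac4{\sqrt d}.$$
The last inequality is $(\sqrt d-4)^2\ge0$. Averaging over $r$ gives the same bound under $q$. Since $\psi$ is 1-Lipschitz, both $z_{i,k}$ and $\psi(z_{i,k})$ have variance at most $v$, under each $q_r$ and under $q$. This holds for every neuron. In particular $|Cov_q[z_{i,k},z_{i',k}]|\le v$.

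For covariances between neurons, consider the conditional mean $m(r)=E_{q_r}[z_{i,k}]$. Throughout the box,
$$|\partial m/\partial r_{i'}|=\big|\beta c_k\,Cov_{q_r}[z_{i,k},\psi(z_{i',k})]\big|\le\beta Vv/K.$$
By the triangle inequality in $L^2(q)$, each $r_{i'}$ has standard deviation at most $V\sqrt v$. Hence, using $V\le C$,
$$\|m(r)-m(E_qr)\|_{L^2(q)}\le n\,(\beta Vv/K)\,V\sqrt v\le\lambda v^{3/2}.$$
So for $l\ne k$, conditioning on the neurons other than $k$ gives
$$|Cov_q[z_{i,k},z_{i',l}]|=|Cov_q[m(r),z_{i',l}]|\le\lambda v^2.$$

Put $t=\lambda v$, so that $Kt^2\le\frac14$ by (1). Every absolute row sum of $\rho\,Cov_q[z]$, and hence every eigenvalue, is at most
$$\rho\,[\,nv+n(K-1)\lambda v^2\,]=t(1-t)+Kt^2\le\tfrac14+\tfrac14.\qquad∎$$

**Theorem:** *Log-Concave Coupling in High Dimension.* Suppose $Kd\ge64(\beta nCV)^2$. Then $p(w|\xi)$ is log-concave for every $\xi$, and
$$\nabla\nabla^{\mathrm T}\log1/p(\xi)\ge\tfrac\rho2\,I\qquad\text{for all }\xi\in B.$$
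The convex set $B$ has probability at least $1-\delta$. It contains the polytope of [1], on which every $T_{j,k}$ is within $\sqrt{2\log(Kd)}$ standard deviations of its mean.

**Proof of Theorem:** The claims about $p(w|\xi)$ and the probability of $B$ were shown at (3) and (4). By (2), the conditional $p(w|\xi)$ has the form in the second lemma with $h_k(u)=-\frac\rho2\sum_i(\xi_{i,k}-x_i\cdot u)^2$. For $\xi\in B$ we have $|\partial_jh_k|\le|T_{j,k}|+\lambda\le\frac78\sqrt d$. That lemma and (5) give the Hessian bound.

For the containment, the mean and variance of $T_{j,k}$ may be taken either given $w$ or marginally. In both cases the mean has magnitude at most $\frac18\sqrt d$. The variance is at most $\lambda$ given $w$. Marginally it is at most $\lambda+\frac12\lambda$, by the second lemma with all $h_k=0$. So the squared half-width of each interval is at most $3\lambda\log(Kd)\le3\lambda\sqrt{Kd}\le\frac38d<(\frac58\sqrt d)^2$. ∎

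**The Posterior as an Exact Mixture:** The theorem of [1] is now proved. Drawing $\xi$ from $p(\xi)$ restricted to $B$, and then $w$ from $p(w|\xi)$, involves only log-concave densities, the setting of samplers such as [4]. The law of the resulting $w$ is within $\delta$ of the posterior in total variation. In [3] this error is removed by truncating the normal coupling and raising its precision. That refinement also follows from the second lemma.

**Corollary:** *Exact Log-Concave Mixture.* Assume (1). If $Kd<64$, then $p(\xi)$ is strictly log-concave on all of $R^{nK}$, so no restriction is needed. If $Kd\ge64$, let $\rho_*=\frac76\rho$, and let $p_*(\xi|w)$ be the Normal$(z,I/\rho_*)$ density conditioned on $B$. The joint density $p(w)p_*(\xi|w)$ then gives
$$p(w)=\int_Bp_*(w|\xi)\,p_*(\xi)\,d\xi,$$
where each $p_*(w|\xi)$ is log-concave and $\nabla\nabla^{\mathrm T}\log1/p_*(\xi)\ge\frac5{12}\rho_*I$ in the interior of $B$.

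**Proof of Corollary:** If $Kd<64$, then $|z_{i,k}|\le1$ shows that $\rho\,Cov[z|\xi]$ has trace at most $K\lambda\le\frac18\sqrt{Kd}<1$. Now apply (5).

Suppose $Kd\ge64$, so that $\delta\le64e^{-12}<1/147$. Let $X$ be the matrix with rows $x_i$. The set $B$ constrains each block $\xi_k\in R^n$ separately, so on $B$
$$p_*(\xi|w)=\prod_k\exp\{\rho_*\,\xi_k\cdot Xw_k-\tfrac{\rho_*}2\|\xi_k\|^2-A(w_k)\}.$$
The log normalizer $A$ has gradient $\rho_*X^{\mathrm T}E_*[\xi_k|w]$ and Hessian $\rho_*^2X^{\mathrm T}Cov_*[\xi_k|w]X$.

Take $h_k(u)=\rho_*\,\xi_k\cdot Xu-A(u)$. Both $\xi$ and $E_*[\xi|w]$ lie in the convex set $B$, so $\|\nabla h_k\|_\infty\le2\cdot\frac76\cdot\frac34\sqrt d=\frac74\sqrt d$. The second lemma gives $\rho_*Cov_*[z|\xi]\le\frac7{12}I$. The derivation of (5) applies to $p_*$ inside $B$, with $\rho_*$ in place of $\rho$, and yields the Hessian bound.

By (3), the conditional $p_*(w|\xi)$ is log-concave if the Hessian of $A$ is at least $\rho X^{\mathrm T}X$. So it suffices to show $\rho_*Cov_*[\xi_k|w]\ge\frac67I$. Fix $w$ and a unit vector $a\in R^n$. Before conditioning on $B$, the variable $G=\sqrt{\rho_*}\,a\cdot(\xi_k-Xw_k)$ is standard normal. The bound (4) still holds, since the noise variance has decreased. With $c=E[G|B]$ we have $E(G-c)^4\le3(1+c^2)^2$, so Cauchy–Schwarz gives
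$$Var[G|B]\ge E(G-c)^2-E[(G-c)^2\,1_{B^c}]\ge(1+c^2)(1-\sqrt{3\delta})\ge\tfrac67.\qquad∎$$

**Relation to Earlier Work:** The argument of [1],[3] compares the whole conditional distribution with the prior. It requires prior moments of all even orders, a bound on the range of the full log-likelihood, control of its cumulant generating function, and an optimized Hölder exponent. The proof above uses none of these.

The complete version [3, Theorem 1] also assumes $K\log(2Kd/\delta')\le\beta n$ for its truncation level $\delta'$. In that range, and on the set used there, one has $1+L=O(\beta n/K)$ for fixed $CV$. The first lemma alone then bounds the trace of $\rho\,Cov[z|\xi]$ by $2K\lambda(1+L)/d=O((\beta n)^2/(Kd))$, which already gives a threshold of order $(\beta n)^2$. The estimate between neurons removes this limit on $K$ and gives the constant 64.

Two ideas are borrowed, though no theorem from their sources is invoked. The field $F=(\mathrm{diag}|u|-uu^{\mathrm T})x$ uses a signed form of the Wright–Fisher diffusion matrix, familiar from Stein's method for the Dirichlet distribution [5]. Bounding covariances through the sensitivity of single-site conditional distributions goes back to Dobrushin [6] and Föllmer [7]. Related functional inequalities for wide classification networks, with Gaussian priors and a different output scaling, are in [8].

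The regret and risk bounds of [1], and its discretized prior, are separate matters not treated here. It is conjectured in [2],[3] that a number of parameters of order $\beta n$ suffices for log-concavity of $p(\xi)$. The present argument does not reach that order.
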